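# Rough Histories Remove Singular Controls and Regularize Continuation on the Delay for a Class of Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuation on the delay is known to behave well near a delay at which the optimal control is assumed unique and normal. We prove global results that need neither assumption. We consider single-input systems $\dot x=f_0(x)+f_1(x(t-\tau))+uf_2(x)$ with smooth vector fields of at most linear growth, where $f_1$ is a local diffeomorphism and $f_2$ satisfies a generic second-order condition. For a generic continuous initial history there is no singular control, for any positive delay and any final time. This can fail without a delayed term, and for Lipschitz histories. Suppose that the vector fields are also analytic, and fix the target and the final time. Then, for a generic history, the extremals of the minimum-energy problem form a $C^1$ curve without bifurcations. On every compact interval of positive delays for which the target is reachable, the optimal control is unique, nondegenerate and $C^1$ in the delay, except at finitely many delays. The last statement extends to several inputs under a rank condition.

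## I. Introduction

Fix $M,T>0$, two points $x_0,\bar x\in\mathbb R^n$ and a history $\phi\in C^0([-M,0],\mathbb R^n)$ with $\phi(0)=x_0$. For $\tau\in[0,M]$ and $u\in\mathcal U=L^2([0,T],\mathbb R)$, consider the system

$$\dot x(t)=f_0(x(t))+f_1(x(t-\tau))+u(t)f_2(x(t)),\qquad x=\phi\ \text{ on }[-M,0].\tag{1}$$

We write $E(\tau,u)=x(T)$ for the end-point mapping. Problem $(\mathbf{OCP})_\tau$ is to minimize $\|u\|^2=\int_0^Tu^2\,dt$ subject to $E(\tau,u)=\bar x$. Its value is $V(\tau,\bar x)\in[0,+\infty]$.

To a row vector $\psi$ we attach the adjoint vector $p$, defined by $p(T)=\psi$, $p(t)=0$ for $t>T$, and

$$\dot p(t)=-p(t)\big[df_0(x(t))+u(t)\,df_2(x(t))\big]-p(t+\tau)\,df_1(x(t)).\tag{2}$$

Pairing (2) with the linearization of (1) gives

$$\psi\,D_uE(\tau,u)v=\int_0^Tp(t)f_2(x(t))\,v(t)\,dt.\tag{3}$$

The lift $(u,\psi)$ is a *normal extremal* if $2u=pf_2(x)$. It is an *abnormal extremal* if $\psi\ne0$ and $pf_2(x)\equiv0$. A control is *singular* if it has an abnormal lift, that is, if $D_uE(\tau,u)$ is not onto. Otherwise it is *regular*.

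Bonalli, Hérissé and Trélat [1] proposed to solve $(\mathbf{OCP})_\tau$ by a homotopy on $\tau$ starting from $\tau=0$. They showed that optimal extremals converge as $\tau\to0$ if $(\mathbf{OCP})_0$ has a unique solution with a unique, normal lift. In [2] they treated more general systems and any reference delay, under hypotheses of the same kind at that delay.

These results are local, whereas the method has to cross a whole interval of delays. On the way it may meet an abnormal extremal or a bifurcation, and the optimum may move to another branch. Nothing was known to prevent this from happening infinitely often.

The theory without delay suggests that abnormal extremals must be lived with. For single-input systems they persist under smooth perturbations. The genericity theorems of [3], [4] describe them, and exclude singular minimizers only when there are several inputs. In sub-Riemannian geometry their end-points can even fill the whole space [5].

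We show that delayed systems behave differently. During the first delay interval, the history acts as a drift that is merely continuous. A singular control would force a linear relation, with absolutely continuous coefficients, between the components of this drift. A generic history allows no such relation, so the adjoint vector vanishes on that interval. The advanced term in (2) then propagates this zero up to time $T$. The same propagation allows us to use the history as a transversality parameter, which leads to a global description of the homotopy.

The idea that an irregular signal cannot be cancelled by a regular one comes from Norris's lemma [6] and its pathwise versions [7], [8]. The closest work is that of Gassiat and Suciu [9], who remove singular controls from driftless non-delayed systems by adding white noise to the control. Here the controls stay in $L^2$, the trajectories stay in $H^1$, and the system is not modified. Our transversality conditions are modelled on probability-one homotopies [10] and on Cerf's generic paths of functions [11]. Generic uniqueness with respect to a terminal cost, without delay, is studied in [12].

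Section II states the results and Section III proves them. Section IV gives examples showing the role of the hypotheses, and Section V concludes. Section VI contains three technical lemmas.

## II. Assumptions, Main Results and Algorithm

Our assumptions bear on the vector fields only.

- $(A_1)$ The $f_i$ are smooth and $|f_i(x)|\le C(1+|x|)$.
- $(A_2)$ If $\xi\ne0$, $\xi f_2(x)=0$ and $\xi\,df_2(x)=0$, then the symmetric matrix $\xi\,d^2f_2(x)$ has rank at least two.
- $(A_3)$ The matrix $df_1(x)$ is invertible for every $x$.

Assumption $(A_2)$ holds whenever the $n\times(n+1)$ matrix $(f_2,df_2)$ has rank $n$. It also holds for an open dense set of fields $f_2$ in the Whitney topology, by Thom's transversality theorem. Indeed, the $2$-jets that violate it form a closed semialgebraic set of codimension at least $1+n+\frac{n(n-1)}2-(n-1)>n$.

Assumption $(A_3)$ is the usual condition for backward uniqueness in delay equations [13]. It is not generic; see Section III-E for a result without it.

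A history is **rough** if, for almost every $s\in(-M,0)$, no nontrivial linear combination of the components of $f_1\circ\phi$ is differentiable at $s$.

For $0\le\alpha<1$, let $\mathcal C^\alpha$ be the closure in the $C^\alpha$ norm of the smooth histories with $\phi(0)=x_0$. Thus $\mathcal C^0$ contains all histories. A property holds for a **generic history** if both of the following are true:

- it holds on a residual subset of $\mathcal C^\alpha$, for each $\alpha\in[0,1)$;
- it holds almost surely for $\phi(s)=\phi_0(s)+\varepsilon\beta(-s)$, for each Lipschitz history $\phi_0$ and each $\varepsilon>0$, where $\beta$ is a standard Brownian motion in $\mathbb R^n$.

**Theorem 1.** *Assume $(A_1)$–$(A_3)$. A generic history is rough. For every rough history and every $T>0$:*

*(a) for every $\tau\in(0,M]$, system (1) has no singular control;*

*(b) $V:(0,M]\times\mathbb R^n\to[0,+\infty]$ is continuous. Where it is finite, optimal controls exist, and each has exactly one normal lift and no abnormal lift.*

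To describe the homotopy, put $z=(u,\psi)\in\mathcal U\times\mathbb R^n$ and

$$L(\tau,z)=\|u\|^2-\psi\,(E(\tau,u)-\bar x).$$

The symbol $\nabla$ never includes the variable $\tau$. By (3), $\nabla L=(2u-pf_2(x),\ \bar x-E)$. Hence the normal extremals that reach $\bar x$ form the set

$$Z=\{(\tau,z):\ 0<\tau<M,\ \nabla L(\tau,z)=0\},$$

on which $L$ equals the cost. An extremal is *nondegenerate* if $\nabla^2L$ is invertible. This means that the linearized boundary value problem has only the zero solution. For a compact interval $K\subset(0,M)$, let $Z(K,R)$ be the part of $Z$ where $\tau\in K$ and $\|u\|\le R$.

**Theorem 2.** *Assume $(A_1)$–$(A_3)$ and that the $f_i$ are real-analytic. Fix $T$ and $\bar x$. For a generic history the following hold.*

*(i) $Z$ is a one-dimensional $C^1$ submanifold of $(0,M)\times\mathcal U\times\mathbb R^n$, possibly empty.*

*(ii) Each $Z(K,R)$ is compact. It has finitely many degenerate points, and finitely many points over each delay. For all but finitely many $\tau\in K$, its points over $\tau$ have distinct costs.*

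*(iii) The set $I$ of delays in $(0,M)$ for which $\bar x$ is reachable is open. Let $S\subset I$ be the set of delays at which the optimal extremal is non-unique or degenerate. Then $S$ has finitely many points in each compact subset of $I$. The optimal extremal $z(\tau)$ is $C^1$ on $I\setminus S$ and has one-sided limits at each point of $S$.*

*(iv) Suppose in addition that $(\mathbf{OCP})_0$ has a unique optimal control, with a nondegenerate normal lift $z_0$. Then $z(\tau)\to z_0$ as $\tau\to0$, and $S\cap(0,\tau_d]$ is finite whenever $(0,\tau_d]\subset I$.*

The hypothesis in (iv) involves the history only through $x_0$.

**Theorem 3.** *In (1), replace $uf_2$ by $\sum_{i=1}^mu_iG_i$, and take the cost $\int_0^T|u|^2dt$. Assume that all the fields are analytic with at most linear growth, that $(A_3)$ holds, and that*

- *$(A_2')$ the vectors $G_i(x)$ and $\partial_jG_i(x)$, $i\le m$, $j\le n$, span $\mathbb R^n$ at every $x$.*

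*Fix $T$ and $\bar x$. For a generic history, every optimal control with $0<\tau<M$ is regular, and conclusions (iii) and (iv) of Theorem 2 hold.*

For $m\ge2$, $(A_2')$ is generic, because the $1$-jets that violate it have codimension at least $m(n+1)-(n-1)>n$.

In the setting of Theorem 2(iv), given $\tau_d<M$, one may proceed as follows.

1. Compute $z_0$ by an indirect method.
2. Follow the component of $Z$ issuing from $(0,z_0)$ by arclength continuation [14], until $\tau=\tau_d$.

By (i), this path has no bifurcation. By (ii), it reaches $\tau_d$ unless its cost is unbounded or it comes back arbitrarily close to $\tau=0$. Indeed, a properly embedded half-line cannot stay in a compact set. The path need not remain optimal. However, if $(0,\tau_d]\subset I$, then (iii) and (iv) show that finitely many arcs carry the optimal extremals on the whole interval.

## III. Proofs of the Theorems

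Throughout, $\theta=\min(\tau,T)$. For $0\le t\le\theta$ we write $g(t)=f_1(\phi(t-\tau))$ and $p^+(t)=p(t+\tau)$. Lemmas 4–6 are in the Appendix.

### A. Normality Theorem

**Lemma 1.** *Under $(A_3)$, a generic history is rough.*

**Proof.** Number the canonical basis $(e_j)$ modulo $n$. Put $a_k=k!\,2^{-k^2}$ and

$$\gamma(s)=\sum_{k\ge1}a_k\sin(2^{k^2}s)\,e_k.\tag{4}$$

The series converges in $C^\alpha$ for every $\alpha<1$. Let $\phi=\phi_0+\varepsilon\gamma$, with $\phi_0$ Lipschitz and $\varepsilon>0$.

Given $s<0$, choose $0<h_k\le2\pi2^{-k^2}$ such that the $k$-th sine changes by at least $1$ between $s$ and $s+h_k$. The increments of $\phi_0$ and of the earlier terms add up to $O((k-1)!\,h_k)=o(a_k)$. The later terms also contribute $o(a_k)$. Hence

$$\phi(s+h_k)-\phi(s)=\varepsilon a_k\big(c_ke_k+o(1)\big),\qquad1\le|c_k|\le2,\qquad a_k/h_k\to\infty.$$

By $(A_3)$, for every $\xi\ne0$ the right difference quotients of $\xi f_1\circ\phi$ at $s$ are unbounded.

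Let $N_k$ be the set of histories for which there are $s\in[-M,-1/k]$ and a unit vector $\xi$ with

$$|\xi f_1(\phi(s+h))-\xi f_1(\phi(s))|\le kh\qquad\text{for }0\le h\le1/k.$$

This set is closed in $\mathcal C^\alpha$, and it has empty interior by the construction above. Every history outside $\bigcup_kN_k$ is rough.

Finally, fix $r>0$. By scaling and Blumenthal's zero-one law, almost surely each $e_j$ is a cluster point of $\sqrt k\,(\beta(r+1/k)-\beta(r))$ as $k\to\infty$. As before, this gives unbounded difference quotients at $s=-r$ for every $\xi\ne0$. Fubini's theorem concludes. $\square$

**Lemma 2.** *Let $\phi$ be rough. Let $a$ (scalar) and $b$ (a row vector) be absolutely continuous on an interval $J\subset(0,\theta)$. If $a+bg=0$ almost everywhere on $J$, then $b=0$ on $J$.*

**Proof.** By continuity the relation holds everywhere, so

$$b(t)\big(g(t+h)-g(t)\big)=-\big(a(t+h)-a(t)\big)-\big(b(t+h)-b(t)\big)g(t+h).$$

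At almost every $t$, both $a$ and $b$ are differentiable, and then so is $s\mapsto b(t)g(s)$ at $s=t$. Roughness gives $b(t)=0$. $\square$

**Proof of Theorem 1.** Suppose that $pf_2(x)\equiv0$. We must show that $\psi=0$.

1) *The adjoint vector vanishes on $[0,\theta]$.* Let $J\subset(0,\theta)$ be an open interval not containing $T-\tau$, so that $p^+$ is absolutely continuous on $J$. When we differentiate $pf_2(x)=0$, the terms in $u$ cancel, and we get

$$\big[p\,(df_2\,f_0-df_0\,f_2)-p^+df_1\,f_2\big]+(p\,df_2)\,g=0,$$

all fields being evaluated at $x(t)$. Lemma 2 gives $p\,df_2(x)=0$ on $J$.

We differentiate this new identity. The term $u\,(p\,df_2)\,df_2$ is zero, so with $Q=p\,d^2f_2(x)$ we obtain

$$c+Qg+u\,Qf_2=0\qquad\text{a.e. on }J,\tag{5}$$

where $c=Qf_0-\big((p\,df_0+p^+df_1)\,df_2\big)^{\top}$ is absolutely continuous.

Suppose that $p\not\equiv0$ on $J$. After shrinking $J$, we may assume that $p$ does not vanish, and that $Qf_2$ vanishes either everywhere or nowhere. By $(A_2)$, $Q$ has rank at least two on $J$.

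Fix $t_0\in J$. Since $\dim\ker Q(t_0)\le n-2$, some vector $\nu_0$ orthogonal to $Qf_2(t_0)$ satisfies $Q(t_0)\nu_0\ne0$. Let $\nu(t)$ be the orthogonal projection of $\nu_0$ onto $(Qf_2(t))^\perp$. It is locally absolutely continuous, and (5) gives

$$\nu^\top c+(Q\nu)^\top g=0.$$

Lemma 2 forces $Q(t_0)\nu_0=0$, a contradiction. By continuity, $p=0$ on $[0,\theta]$.

2) *The zero propagates.* Suppose that $p=0$ on $[0,s]$, with $\tau\le s<T$. Then (2) reduces to $p(t+\tau)\,df_1(x(t))=0$ almost everywhere on $[0,s]$. By $(A_3)$, $p=0$ on $[0,\min(s+\tau,T)]$. After finitely many steps $\psi=0$, which proves (a).

3) *The value function.* Lemma 4 and the weak lower semicontinuity of the norm give the existence of optimal controls and the lower semicontinuity of $V$. Let $u$ be optimal for $(\tau,\bar x)$. Since $u$ is regular, the implicit function theorem gives, for $(\tau',\bar x')$ near $(\tau,\bar x)$, admissible controls that tend to $u$. So $V$ is upper semicontinuous. The Lagrange multiplier rule gives a normal lift, which is unique because $u$ is regular. $\square$

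### B. Transversality Theorem

From now on the fields are analytic. A map $F(\tau,\zeta)$ is *of class $\mathcal S$* if $F(\tau,\cdot)$ is analytic for each $\tau$, and if $F$ and all its $\zeta$-derivatives are $C^1$ in $(\tau,\zeta)$.

This class is stable under differentiation in $\zeta$ and under composition at fixed $\tau$. It is also stable under solving an implicit equation for some of the $\zeta$-variables. To see this, use the $C^1$ and analytic implicit function theorems, then differentiate the equation in $\zeta$.

By Lemma 5, $L$ is of class $\mathcal S$. By Lemma 4, the map $u\mapsto pf_2(x)$ is compact in $\mathcal U$, and hence so is its derivative. Therefore $\nabla^2L$ is self-adjoint and equals $2\,\mathrm{Id}\oplus\mathrm{Id}$ plus a compact operator. In particular it is Fredholm.

We shall use the Lyapunov–Schmidt *reduction*. Let $F(\tau,\omega)$ be real and of class $\mathcal S$, with $\nabla F(\tau_*,\omega_*)=0$ and a Fredholm Hessian of kernel $N$. Near this point, the $N^\perp$-component of the equation $\nabla F=0$ is solved by

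$$\omega=\omega_*+y+r(\tau,y),\qquad y\in N,\quad r\in N^\perp,\quad\partial_yr(\tau_*,0)=0.$$

The function $\ell(\tau,y)=F(\tau,\omega_*+y+r(\tau,y))$ is of class $\mathcal S$. We have $\partial_\tau\ell=\partial_\tau F$, and $\nabla_y\ell$ is the $N$-component of $\nabla F$. Critical points of $\ell(\tau,\cdot)$ and $F(\tau,\cdot)$ correspond to each other, and so do the degenerate ones.

**Proposition 1.** *Assume $(A_1)$, $(A_3)$ and analyticity. For a generic history:*

- *$(G_1)$ if $(\tau,z)\in Z$, $w\ne0$ and $\nabla^2L\,w=0$, then $\langle\partial_\tau\nabla L,w\rangle\ne0$;*
- *$(G_2)$ if $(\tau,z)$ and $(\tau,z')$ are distinct points of $Z$ with equal costs, then $\partial_\tau L(\tau,z)\ne\partial_\tau L(\tau,z')$.*

**Proof.** Let $F(\tau,\omega)$ be either of the functions

$$\Theta(\tau,z,w)=\langle\nabla L(\tau,z),w\rangle\quad(w\ne0),\qquad\Delta(\tau,z,z')=L(\tau,z)-L(\tau,z')\quad(z\ne z').$$

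Call $(\phi,\tau,\omega)$ *bad* if $F$, $\partial_\tau F$ and $\nabla F$ vanish there. Then $(G_1)$ says that $\phi$ belongs to no bad triple of $\Theta$, and $(G_2)$ says the same for $\Delta$. In both cases the Hessian in $\omega$ is Fredholm: up to exchanging the two components, it is block triangular with diagonal blocks $\pm\nabla^2L$.

1) *At a bad triple, $D_\eta F\ne0$ for some smooth variation $\eta$ of the history with $\eta(0)=0$.* The computation that gives (3) also gives

$$D_\eta L=-\int_0^\theta p(t)\,df_1(\phi(t-\tau))\,\eta(t-\tau)\,dt.\tag{6}$$

Suppose that $D_\eta\Delta=0$ for all $\eta$. By (6) and $(A_3)$, $p=p'$ on $[0,\theta]$. Assume that $p=p'$ on some interval $[0,s]$ with $s\ge\theta$. There, $x$ and $x'$ solve the same equation, namely (1) with $u=\frac12pf_2(x)$. So $x=x'$ and $u=u'$ on $[0,s]$. Subtracting the adjoint equations and using $(A_3)$, we get $p=p'$ on $[0,\min(s+\tau,T)]$. By induction $z=z'$, a contradiction.

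Suppose that $D_\eta\Theta=0$ for all $\eta$. Write $w=(v,\chi)$, and let $\delta x,\delta p$ be the derivatives of $x,p$ in the direction $w$. Differentiating (6) gives $\delta p=0$ on $[0,\theta]$. Moreover, $\nabla^2L\,w=0$ gives

$$2v=\delta p\,f_2(x)+p\,df_2(x)\,\delta x.$$

Assume that $\delta p=0$ on $[0,s]$, with $s\ge\theta$. There, $\delta x$ solves a homogeneous linear delay equation with zero history, so $\delta x=0$ and $v=0$. The linearization of (2) then reads $\delta p(t+\tau)\,df_1(x(t))=0$ on $[0,s]$. By induction $v=0$ and $\chi=\delta p(T)=0$, again a contradiction.

2) *Local estimate.* Fix a bad triple, and choose $\eta$ as above. By Lemma 5, it has a closed bounded neighborhood $\mathcal N$, with the $C^0$ topology on histories, on which $D_\eta F\ne0$ and the reduction is valid with $\phi$ as a parameter. Let $\mathcal B$ be the set of histories that occur in a bad triple of $\mathcal N$.

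Along any line $\phi+a\eta$, the reduced function $\ell(\tau,y,a)$ is of class $\mathcal S$ on its open domain, and $\partial_a\ell=D_\eta F\ne0$. Bad triples satisfy $\ell=\partial_\tau\ell=0$ and $\nabla_y\ell=0$. By Lemma 6, $\mathcal B$ meets each such line in a null set.

3) *The set $\mathcal B$ is closed in $\mathcal C^0$.* Take bad triples in $\mathcal N$ with $\phi_k\to\phi$. Since $u_k=\frac12p_kf_2(x_k)$, Lemma 4 shows that a subsequence of $(\tau_k,z_k)$ converges strongly. The same holds for $z_k'$. The vectors $w_k$ are bounded and lie in the kernels of operators that converge in norm to a Fredholm operator. So they too have a convergent subsequence. The limit is a bad triple of $\mathcal N$.

Thus $\mathcal B\cap\mathcal C^\alpha$ is closed and nowhere dense. A Brownian history can be written $\xi\eta+\tilde\phi$, where $\xi$ is a nondegenerate real Gaussian variable independent of $\tilde\phi$, because $\eta$ lies in the Cameron–Martin space. Hence $\mathcal B$ has probability zero. By separability, countably many neighborhoods $\mathcal N$ cover all bad triples. $\square$

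### C. Continuation Theorem

**Proof of Theorem 2.** Let $\phi$ be rough and satisfy $(G_1)$ and $(G_2)$. By Lemma 1 and Proposition 1, this is the case for a generic history.

1) *Compactness.* Take a sequence in $Z(K,R)$. If $|\psi_k|\to\infty$, divide $2u_k=p_kf_2(x_k)$ by $|\psi_k|$ and apply Lemma 4. The limit is an abnormal extremal, contrary to Theorem 1. So $(\psi_k)$ is bounded, and Lemma 4 gives a subsequence along which $x_k$, $p_k$ and $u_k$ converge uniformly.

2) *The set $Z$ is a curve.* By $(G_1)$, at each point of $Z$ the kernel of $\nabla^2L$ has dimension at most one, and the differential of $(\tau,z)\mapsto\nabla L$ is onto. This differential has Fredholm index one, which proves (i).

3) *Degenerate points.* Let $(\tau_*,z_*)\in Z$ be degenerate, with kernel $\mathbb Rw$, and let $\ell(\tau,y)$, $y\in\mathbb R$, be the reduction of $L$. At $(\tau_*,0)$,

$$\partial_y\ell=\partial_y^2\ell=0,\qquad\partial_\tau\partial_y\ell=\langle\partial_\tau\nabla L,w\rangle\ne0.$$

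So $Z$ is given locally by $\tau=\sigma(y)$, with $\sigma$ of class $C^1$.

We claim that $\partial_y\ell(\tau_*,\cdot)$ does not vanish identically. Suppose that it does. Let $Y$ be the set of non-isolated points of the slice $Z\cap\{\tau=\tau_*\}$ that have the same cost as $z_*$. This set is nonempty, and compact by step 1. Each $z\in Y$ is degenerate. By analyticity of the reduction at $z$, the set $Y$ contains a curve through $z$ tangent to $\ker\nabla^2L$. At a point where $\partial_\tau L$ attains its maximum on $Y$, differentiating along this curve contradicts $(G_1)$. This proves the claim.

Consequently $\partial_y\ell(\tau_*,y)=cy^k+O(y^{k+1})$, with $c\ne0$ and $k\ge2$. Hence $\sigma(y)-\tau_*=O(y^k)$, and

$$\partial_y^2\ell(\sigma(y),y)=kc\,y^{k-1}+O(y^k)\ne0\qquad\text{for small }y\ne0.$$

The neighboring points of $Z$ are therefore nondegenerate. Also, $\sigma'=-\partial_y^2\ell/\partial_\tau\partial_y\ell$ does not vanish for small $y\ne0$, so $\sigma$ is strictly monotone on each side of $0$.

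It follows that near any of its points, degenerate or not, $Z$ consists of that point and two *half-branches*. Each is a $C^1$ graph of nondegenerate extremals over an open interval with end-point $\tau_*$. Together with step 1, this proves (ii) except for its last assertion.

4) *Equal costs.* Suppose that, for infinitely many delays $\tau_k$, there are distinct points $(\tau_k,z_k)$ and $(\tau_k,z_k')$ of $Z(K,R)$ with equal costs. We may assume that $\tau_k\to\tau_*$, $\tau_k\ne\tau_*$, $z_k\to z$ and $z_k'\to z'$.

If $z=z'$, this point is degenerate, by the implicit function theorem. The function $\ell(\tau_k,\cdot)$ has two critical points near $0$ with the same value. By Rolle's theorem it has a third one between them. But $\sigma$ takes each value at most twice, a contradiction.

If $z\ne z'$, these two extremals have equal costs. Along a half-branch, the derivative of the cost with respect to $\tau$ is $\partial_\tau L$, because $\nabla L=0$. Therefore

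$$0=L(\tau_k,z_k)-L(\tau_k,z_k')=(\tau_k-\tau_*)\big(\partial_\tau L(\tau_*,z)-\partial_\tau L(\tau_*,z')+o(1)\big).$$

This contradicts $(G_2)$ and completes (ii).

5) *Optimal extremals.* By Theorem 1(b), $I$ is open and $V$ is bounded on each compact interval $K\subset I$. So the optimal extremals over $K$ lie in some $Z(K,R)$, and $S\cap K$ is finite by (ii).

By step 1 and the continuity of $V$, optimal extremals at delays $\tau_k\to\tau\in I$ accumulate only at optimal extremals at $\tau$. If $\tau\notin S$, they converge to $z(\tau)$, and so they lie on the $C^1$ branch given by the implicit function theorem. If $\tau\in S$, the cluster set from either side is connected and finite, hence a single point. This proves (iii).

6) *The delay zero.* Since $z_0=(u_0,\psi_0)$ is nondegenerate, $u_0$ is regular. The implicit function theorem gives a branch of nondegenerate extremals issuing from $z_0$, which is unique near $z_0$. In particular $\limsup_{\tau\to0}V(\tau,\bar x)\le\|u_0\|^2$.

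By Lemma 4 and the uniqueness of $u_0$, optimal controls converge weakly to $u_0$ as $\tau\to0$. Their multipliers are bounded, as in step 1, because $u_0$ is regular. Lemma 4 then shows that the optimal extremals converge strongly to a normal lift of $u_0$, which must be $z_0$. So they lie on that branch for small $\tau$, and $S$ does not accumulate at $0$. This proves (iv). $\square$

### D. Several Inputs

Lemmas 1, 2, 4, 5 and Proposition 1 hold unchanged for $m$ inputs. We replace Theorem 1(a) by an argument based on the classical Goh condition and on bounded indices (see [15, Ch. 20] and [16, Ch. 12]). The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

**Lemma 3.** *Under the assumptions of Theorem 3, let $\phi$ be rough, $\tau>0$, and $(u,\psi)$ an abnormal extremal. Then $-\psi D_u^2E$ has infinite index.*

**Proof.** If $y$ is the first variation of $x$ in the direction $v$, then

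$$\psi D_u^2E(v,v)=2\sum_i\int_0^Tv_i\,p\,dG_i(x)\,y\,dt+O(\|y\|_\infty^2).$$

Take $v=\dot w$, with $w$ smooth and compactly supported in $(0,T)$. Gronwall's lemma gives $y=\sum_jw_jG_j(x)+r$, with $\|r\|_{W^{1,1}}\le C\|w\|_\infty$. Put $\kappa_{ij}=p\,(dG_i\,G_j-dG_j\,G_i)(x)$. Integrating by parts the term in $r$ and the part symmetric in $(i,j)$, we obtain

$$\psi D_u^2E(v,v)=\sum_{i,j}\int_0^T\kappa_{ij}\,\dot w_iw_j\,dt+O(\|w\|_\infty^2).$$

Suppose that some $\kappa_{ij}$ does not vanish on an interval. Take $w_i=\rho\cos kt$ and $w_j=\pm\rho\sin kt$, the other components being zero, with $\rho$ supported in that interval. The form equals $\mp k\int\kappa_{ij}\rho^2dt+O(\|\rho\|_\infty^2)$. For the appropriate sign and large $k$, it is positive definite on any given finite-dimensional space of functions $\rho$. So the index is infinite.

Otherwise all the $\kappa_{ij}$ vanish, and the derivative of $pG_i(x)=0$ contains no term in $u$. As in the proof of Theorem 1, Lemma 2 gives $p\,dG_i(x)=0$ on $[0,\theta]$ for every $i$. By $(A_2')$, $p=0$ on $[0,\theta]$. The zero propagates, so $\psi=0$, a contradiction. $\square$

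**Proof of Theorem 3.** Let $\phi$ be rough and satisfy $(G_1)$ and $(G_2)$. Let $Z(K,R,i)$ be the part of $Z(K,R)$ where $\nabla^2L$ has index at most $i$.

This set is compact. Indeed, if $|\psi_k|\to\infty$, the forms $(2\|\cdot\|^2-\psi_kD_u^2E)/|\psi_k|$ converge pointwise, along a subsequence, to the form of an abnormal extremal (Lemma 5). The index is lower semicontinuous under pointwise convergence, so this contradicts Lemma 3. We conclude as in step 1 above.

Steps 2–4 above now apply to $Z(K,R,i)$. In step 3, we restrict $Y$ to the points whose index is at most that of $z_*$. The curves used there stay in $Y$, because the kernel has constant dimension along them and so the index is constant. In particular, each point of $Z$ is isolated in its slice.

We use the following open mapping theorem [15, Theorem 20.3]. Suppose that a smooth map has corank $d\ge1$ at a point. If, for every nonzero covector $\lambda$ annihilating the image of the differential, $\lambda$ times the Hessian has index at least $d$ on the kernel of the differential, then the map is locally open at that point.

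The map $u\mapsto(E(\tau,u),\|u\|^2)$ is not locally open at an optimal control. Hence there is $(\psi,p^0)\ne0$, with $\psi D_uE+2p^0u=0$, such that $-2p^0\|\cdot\|^2-\psi D_u^2E$ has index less than $d$ on a subspace of codimension $n+1-d$. Its index on the whole space is then at most $n$. Compactness of $\psi D_u^2E$ excludes $p^0>0$, and Lemma 3 excludes $p^0=0$.

So every optimal control has a normal lift at which $\nabla^2L$ has index at most $2n$. If this control were singular, the slice would contain an affine line of lifts, which is impossible. Optimal controls are therefore regular. Step 3 of the proof of Theorem 1, and steps 5 and 6 above with $Z(K,R,2n)$, complete the proof. $\square$

### E. Remarks

*Smooth histories.* Fix $K$ and $R$. The histories with no singular control for $\tau\in K$ and $\|u\|\le R$ form an open set in $\mathcal C^0$, by Lemma 4. Under $(A_1)$–$(A_3)$ this set is dense, so it contains polynomial histories. The proof of Proposition 1 also works in the Baire space of $C^\infty$ histories. Hence, for analytic fields and the given $K$ and $R$, conclusion (ii) of Theorem 2 holds for a $C^0$-dense set of smooth histories.

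*Small delays without $(A_3)$.* Step 1 of the proof of Theorem 1 does not use $(A_3)$. It follows that, under $(A_1)$ and $(A_2)$, for a rough history and each $R$, there is no singular control with $\|u\|\le R$ when $\tau>0$ is small enough. Otherwise Lemma 4 would give a solution of the non-delayed adjoint equation with $p(0)=0$ and $|p(T)|=1$. Rough histories exist as soon as $df_1(x_0)$ is invertible: take $x_0+\varepsilon\gamma$ with $\varepsilon$ small.

## IV. Examples

Consider the delayed Hopfield network with a multiplicative control,

$$\dot x(t)=-x(t)+A\tanh x(t-\tau)+u(t)\,(Bx(t)+b),$$

where $A$ and $B$ are invertible and $\tanh$ acts componentwise. Theorems 1 and 2 apply in every dimension. In particular, with the explicit history $x_0+\varepsilon\gamma$ given by (4), this system has no singular control, for any $\varepsilon,T>0$ and $\tau\in(0,M]$.

To test the hypotheses we use the classical construction of singular arcs. We write $[X,Y]=dY\,X-dX\,Y$.

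**Proposition 2.** *Let $\tau>0$ and $X=f_0+f_1(\phi(-\tau))$. Suppose that $f_1\circ\phi\in H^1$ or that $f_2$ is constant. If $[f_2,[X,f_2]](x_0)$ is not in the span of $f_2(x_0)$ and $[X,f_2](x_0)$, then singular controls exist for all small $T$.*

**Proof.** For $T<\tau$, put $X_t=f_0+g(t)$ and $h=p\,[X_t,f_2](x)$. Then $\frac d{dt}\,pf_2(x)=h$, and

$$\dot h=p\,[X_t,[X_t,f_2]]+p\,df_2\,\dot g+u\,p\,[f_2,[X_t,f_2]],$$

the term in $\dot g$ being absent if $f_2$ is constant. Choose $p(0)$ such that $pf_2$ and $h$ vanish at $t=0$ while the coefficient of $u$ does not. The equation $\dot h=0$ defines a feedback that is smooth in $(x,p)$ and $L^2$ in $t$. The resulting Carathéodory system has a local solution, which is an abnormal extremal. $\square$

Take $n=3$, $x_0\ne0$ and $B=\operatorname{diag}(1,2,3)$.

- Let $f_0=0$, $f_1(x)=x$ and $f_2(x)=Bx$. Then $(A_1)$–$(A_3)$ hold. Proposition 2 applies to every Lipschitz history for which $y=\phi(-\tau)$ satisfies $\det(x_0,y,By)\ne0$. This condition is open and dense, so Theorem 1 fails at the Hölder exponent $\alpha=1$.
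- Let $f_0$ be such a constant vector $y$, with $f_1=0$ and $f_2(x)=Bx$. Singular controls exist for every history and small $T$. So $(A_3)$ cannot simply be dropped.
- Let $f_0(x)=(0,\sin x_1,\cos x_1)$, $f_1(x)=x$ and $f_2=e_1$. Again singular controls exist for every history and small $T$. So $(A_2)$ cannot simply be dropped.

## V. Conclusion and Perspectives

Under $(A_1)$–$(A_3)$ and for a generic history, normality at positive delays is automatic. For analytic fields, continuation on the delay then follows a regular curve, and the optimum is piecewise $C^1$ on the set of delays for which the target is reachable.

Two questions remain open. The first is whether the conclusions of Theorem 2 on optimal controls hold for a generic smooth history, although singular controls may then exist. The second is how to locate the delays at which the optimum changes arc, which local continuation does not detect.

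## VI. Appendix

**Lemma 4.** *Assume $(A_1)$. Let $\tau_k\to\tau$ in $[0,M]$, $\phi_k\to\phi$ uniformly, $u_k\rightharpoonup u$ weakly and $\psi_k\to\psi$. Then $x_k\to x$ and $p_k\to p$ uniformly on $[0,T]$.*

**Proof.** We argue as in [1]. By Gronwall's lemma, $x_k$ and $p_k$ are bounded in $H^1$, so subsequences converge uniformly. We pass to the limit in the integral forms of (1) and (2). For the advanced term we use dominated convergence, since $p_k(t+\tau_k)$ converges for $t\ne T-\tau$. Uniqueness for (1) and (2) identifies the limits. $\square$

**Lemma 5.** *Assume $(A_1)$. Let $\eta$ be smooth with $\eta(0)=0$, and regard $E$, for the history $\phi+a\eta$, as a function of $\tau$ and $\zeta=(u,a)$. Then $E$ is smooth in $\zeta$, and analytic in $\zeta$ if the fields are analytic. For every $k\ge0$, the multilinear maps $D_\zeta^kE$ and $\partial_\tau D_\zeta^kE$ exist and are norm-continuous in $(\tau,\zeta,\phi)\in[0,M]\times\mathcal U\times\mathbb R\times\mathcal C^0$. For fixed $v$, the vector $D_u^2E(v,v)$ is also continuous under the convergences of Lemma 4.*

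**Proof.** Write (1) as

$$x(t)=x_0+\int_0^t\big(f_0(x)+uf_2(x)\big)ds+\int_{-\tau}^{t-\tau}f_1(x(s))\,ds.$$

Consider this equation in the space of continuous curves on $[0,T]$ starting at $x_0$. Its right-hand side is smooth (or analytic) in $(x,\zeta)$ and $C^1$ in $(\tau,x,\zeta)$. Its linearization is a Volterra equation, so the implicit function theorem applies. The derivative $y=\partial_\tau x$ solves

$$y(t)=f_1(x(-\tau))-f_1(x(t-\tau))+\int_0^t(df_0+u\,df_2)(x)\,y\,ds+\int_0^{(t-\tau)_+}df_1(x)\,y\,ds.$$

On bounded sets of $(\zeta,\phi)$, Gronwall's lemma gives the following estimates in the uniform norm. First, $y$ is bounded and $x$ is Lipschitz in $(\tau,\zeta,\phi)$. Next, $y$ is Lipschitz in $(\zeta,\phi)$. Finally, since $x$ is bounded in $H^1(0,T)$,

$$\|y_\tau-y_{\tau'}\|_\infty\le C\big(\mu(|\tau-\tau'|)+|\tau-\tau'|^{1/2}\big),$$

where $\mu$ is the modulus of continuity of $\phi$.

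Now take a direction $(v,b)$ in the unit ball of $\mathcal U\times\mathbb R$. The trajectory $x$ and its first $k$ derivatives in this direction solve a system of the form (1), with inputs $u,v$ and history $(\phi+a\eta,b\eta,0,\dots,0)$. This system is triangular and affine in each new component, so its solutions are bounded. The estimates above use only that bound, and so they hold for this system uniformly in $(v,b)$. Polarization gives the statements in norm. The proof of Lemma 4, applied to the same system, gives the last assertion. $\square$

Because the dependence on $\tau$ is only $C^1$, the usual Sard theorem does not apply. We adapt its inductive proof [17].

**Lemma 6.** *Let $\ell(\tau,y,a)$ be a real function of class $\mathcal S$ on an open subset of $\mathbb R\times\mathbb R^d\times\mathbb R$, with $\partial_a\ell\ne0$. The values of $a$ for which $\ell$, $\partial_\tau\ell$ and $\nabla_y\ell$ vanish at some $(\tau,y)$ form a null set.*

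**Proof.** Locally, $\{\ell=0\}$ is a graph $a=A(\tau,y)$ of class $\mathcal S$ over a box, and the points in question are the critical points of $A$. We show by induction on $d$ that the critical values of such a function form a null set. For $d=0$, this is Sard's theorem for $C^1$ functions of one variable.

Let $d\ge1$, and consider a critical point $(\tau,y)$ such that $A(\tau,\cdot)$ is not constant. By analyticity, some $y$-derivative of $A$ of order at least one vanishes there and has nonzero $y$-gradient. Hence these critical points lie on countably many graphs of class $\mathcal S$, each expressing one coordinate of $y$ in terms of $\tau$ and the other coordinates. They are critical for the restriction of $A$ to the graph, and the induction hypothesis applies.

The other critical points lie over the set $\Sigma$ of those $\tau$ for which $A(\tau,\cdot)$ is constant. The isolated points of $\Sigma$ contribute countably many values. Fix $y_0$ and put $A_0=A(\cdot,y_0)$. At a non-isolated point $\tau\in\Sigma$, we have $A(\tau,y)=A_0(\tau)$ and $\partial_\tau A(\tau,y)=A_0'(\tau)$ for all $y$. The corresponding critical values are thus critical values of $A_0$, and they form a null set. $\square$
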